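# Optimal Quantum Complement Sampling for Every Subset Size and Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be an unknown subset of size $K$ in a universe of $N=2^n$ elements. Complement sampling asks for an element outside $S$, given copies of the uniform superposition over $S$. Benedetti, Buhrman and Weggemans solved the case $K=N/2$ with one copy. For other sizes they gave a probabilistic algorithm and asked whether joint measurements can do better than repeating it. We determine the optimal success probability exactly, for every $K$ and every number of copies, both with zero error and with errors allowed. Circuits of size polynomial in the input attain both optima to exponential precision. Joint measurements beat repetition for every $K<N/2$. In that range exactly $K$ copies are needed to succeed with certainty, and $\Theta(\min\{N/K,\sqrt K\})$ copies are needed for zero error and constant success probability. A classical zero-error algorithm must see all $K$ elements.

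---

***Introduction —*** Some tasks need far fewer quantum samples than classical ones. Benedetti, Buhrman and Weggemans [1] gave an extreme example. If $S$ contains half of the universe, one reflection turns the uniform superposition over $S$ into the uniform superposition over its complement. Classically, finding an element of the complement takes a number of samples linear in the size of the universe. A game based on this separation has since been run on trapped-ion hardware [2], again with subsets of half size.

The classical bound in [1] is exact for every subset size, but the quantum side was left incomplete. For small subsets the algorithm of [1] almost always fails. It was proved optimal there only for one copy and without auxiliary workspace. The minimum error probability was not determined for any size other than one half.

In this Letter we settle the quantum side for all parameters. The formal statements and proofs are in the Supplemental Material (SM).

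***Optimal complement sampling —*** Let $\omega=\{0,1\}^n$ and $N=2^n$. For $1\le K\le N-1$ put
$$M=N-K,\qquad \gamma=\frac{|K-M|}{\max\{K,M\}} .$$

**Problem 1 (Complement sampling [1]).** Given $K$ and $t$ copies of $|S\rangle=K^{-1/2}\sum_{x\in S}|x\rangle$, where $S\subset\omega$ is an unknown set of size $K$, output an element of $\bar S=\omega\setminus S$.

A *zero-error sampler* may declare failure but never gives a wrong answer. A *zero-error swapper* does more: unless it declares failure, it outputs the state $|\bar S\rangle$.

The main theorem of [1] gives a one-copy zero-error swapper with failure probability $\gamma$. Repetition gives $\gamma^t$, which [1] shows to be optimal among swappers when $K\ge M$. Whether joint measurements with auxiliary qubits can improve on repetition is left open in Sec. I E of its supplement. Our first result answers this question.

**Theorem 1 (Informal, from Theorem 4 in SM).** *The least failure probability of a zero-error sampler with $t\ge1$ copies is*
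$$F_t=\begin{cases}\gamma^t & K\ge M,\\[2pt] \displaystyle\prod_{j=0}^{t-1}\Big(1-\frac jK\Big)\frac{M-K}{M-j} & K<M,\ t<K,\\[8pt] 0 & K<M,\ t\ge K.\end{cases}\tag{1}$$
*It is attained by a zero-error swapper running in time polynomial in $n$ and $t$.*

Thus $F_t<\gamma^t$ whenever $K<M$ and $t\ge2$. Moreover, $F_t$ is then at most the probability that $t$ classical samples are all distinct. About $\sqrt K$ copies therefore suffice, however large the universe is. For $K=\mathrm{poly}(n)$, repetition needs exponentially many copies, and learning $S$ needs $\Theta(K\log K)$ [3].

We next allow errors. Consider the random walk on $\{0,\dots,\min\{K,M\}\}$ that starts at $0$, moves from $j$ to $j+1$ and to $j-1$ with respective probabilities
$$\frac{(N+1-j)(K-j)(M-j)}{K(N-2j)(N-2j+1)},\qquad \frac{j(K-j+1)(M-j+1)}{K(N-2j+1)(N-2j+2)},\tag{2}$$
and otherwise stays at $j$. Let $a_j=a_j(t)$ be its distribution after $t$ steps, and let $w_j=\binom Mj/\binom Kj$.

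**Theorem 2 (Informal, from Theorem 5 in SM).** *Suppose $F_t>0$. The largest probability with which $t$ copies solve complement sampling is*
$$P_t=\min_{\lambda}\ \sum_{j=0}^{\min\{t,K,M\}}\frac{a_j}{1+(-1)^j\lambda w_j},\tag{3}$$
*where $\lambda$ ranges over the reals with $1+(-1)^j\lambda w_j\ge0$ for all $0\le j\le\min\{t+1,K,M\}$. It is attained in time polynomial in $n$ and $t$.*

For one copy, (3) shows that the reflection of [1], which succeeds with probability $4KM/N^2$, is optimal exactly when $K>N/3$. For a fixed density $p=K/N\neq\frac12$, with $q=1-p$ and $1\ll t\ll\sqrt N$, it gives
$$1-P_t=\Big(\frac14+o(1)\Big)\Big(\frac{1-4pq}{1-3pq}\Big)^t.\tag{4}$$
This is exponentially smaller than $\gamma^t$ on both sides of $p=\frac12$. At $p=3/8$, for example, the base drops from $2/5$ to $4/19$.

The two formulas determine the sample complexity. A blind guess errs with probability $K/N$, so we measure the error relative to that value.

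**Theorem 3 (Informal, from Theorem 6 in SM).** *Let $K\ne M$ and $\ell\ge5$. The number of copies needed for error probability $\frac KNe^{-\ell}$ is*
$$\Theta\Big(1+\frac{\ell}{\ln(1/\gamma)}\Big)\ \text{ if }K>M,\qquad \Theta\Big(1+\min\Big\{\frac{\ell}{\ln(1/\gamma)},\ \sqrt{K\ell},\ K\Big\}\Big)\ \text{ if }K<M.\tag{5}$$
*The same holds for zero error with failure probability $e^{-\ell}$.*

By Theorem 6 of [1], a classical algorithm with $r\le K$ distinct samples errs with probability at least $(K-r)/(N-r)$. It therefore needs more than $0.99K$ samples for either task. For constant $\ell$ and every $K\le N/2$, the separation is $\Theta(\min\{N/K,\sqrt K\})$ versus $\Omega(K)$. It is always at least quadratic, and the quantum cost never exceeds $\mathcal O(N^{1/3})$.

***The quantum algorithm —*** We start from the spectral analysis of subset states developed for the quantum coupon collector. The probabilities (2) are those of Arunachalam et al. [3, Lemma 6]. Bab Hadiashar, Nayak and Sinha [4] interpreted the spectrum of the Gram matrix of $|S\rangle^{\otimes t}$ through this kind of walk. Belovs and Rosmanis [5] used related decompositions for approximate counting. These works use the structure for lower bounds. We also use it to build circuits.

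The algorithm first compresses its input to $\sum_j\sqrt{a_j}\,v_j(S)$. Here $v_j(S)$ is a signed superposition of $j$-element sets, which we call *level* $j$.

There are two ways to obtain a candidate answer $y$ together with a $j$-element set. One can adjoin a fresh element to level $j$, or extract an element from level $j+1$. We run the two coherently and call their common output *edge* $j$. For the right ratio of amplitudes, the terms with $y\in S$ cancel.

Each level must then divide its weight between its two edges. For $K<M$, all the weight can be matched except for part of the top level $j=t$. When $N\gg K$, that level corresponds to $t$ samples without a collision, which explains the birthday factor in (1).

The matching bounds come from the operator with eigenvalue $(-1)^jw_j$ on level $j$. For $K>M$ this is the normalized adjacency matrix of a Kneser graph, and our use of it is in the spirit of Lovász's eigenvalue bound [6]. It is a dual certificate of the kind used in quantum state exclusion [7]. The main work is to show that this certificate is tight for all $N$, $K$ and $t$.

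***Prospects for experiments —*** The gain already appears in small instances. For $N=8$ and $K=2$, two copies of a three-qubit state give an element of $\bar S$ with certainty, while repetition fails with probability $4/9$. The referee of [1] can verify the answer with one membership test, as before. We have not optimized the circuits for noisy hardware.

***Discussion and future work —*** Together with the classical bound of [1], these results give the optimal success probability of complement sampling on both sides of the separation. They concern one output and the family of all $K$-subsets. It would be interesting to find the optimal trade-off when many elements of $\bar S$ are requested, and to learn how much of the birthday speedup survives noise.

---

# Supplemental Material

The case $K=M$ is solved with certainty in [1], so we assume $K\ne M$. Put $m=\min\{K,M\}$ and $D=|K-M|$. For an index $0\le j\le m$ we abbreviate
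$$\kappa=K-j,\qquad \mu=M-j,\qquad L=\kappa+\mu+1=N-2j+1,$$
$$p_j=\frac{\kappa}{\kappa+\mu},\qquad q_j=\frac{\mu}{\kappa+\mu},\qquad b_j=\frac{(N+1-j)\kappa}{KL},\qquad \bar b_j=\frac{(N+1-j)\mu}{ML}.$$
Then $1-b_j=j(\mu+1)/(KL)$ and $1-\bar b_j=j(\kappa+1)/(ML)$. Also $q_jw_j=p_jw_{j+1}$ for $j<m$.

Our algorithms have the same success probability on every $S$, and our impossibility results hold for uniformly random $S$. The worst-case and average-case optima therefore coincide.

We call an algorithm *efficient* if it can be implemented to within trace distance $\eta$ in time $\mathrm{poly}(n,t,\log(1/\eta))$. Exact probabilities refer to the ideal algorithm.

## I. Compressing quantum samples

### A. Harmonic states

Let $\mathcal F_j$ be the Hilbert space with orthonormal basis $\{[T]:T\subseteq\omega,\ |T|=j\}$. Define $\partial[T]=\sum_{x\in T}[T\setminus x]$, and let $H_j$ be the kernel of $\partial$ in $\mathcal F_j$. We use three standard facts, valid for a ground set of any size $N$ [8].

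* For $j\le N/2$, the $H_j$ are pairwise inequivalent irreducible representations of the symmetric group, of dimension $d_j=\binom{N+1}{j}\frac{L}{N+1}$.
* $\mathcal F_K$ is the orthogonal sum of the spaces $(\partial^\dagger)^{K-j}H_j$ for $0\le j\le m$. We write $\Pi_j$ for the corresponding projectors.
* For $h\in H_j$,
$$\partial(\partial^\dagger)^rh=r(N-2j-r+1)(\partial^\dagger)^{r-1}h.\tag{6}$$

Let $u_j(S)$ be the projection of $\sum_{T\subseteq S,\,|T|=j}[T]$ onto $H_j$, and let $v_j(S)$ be its normalization. The map $[S]\mapsto u_j(S)$ is the adjoint of $(\partial^\dagger)^\kappa/\kappa!:H_j\to\mathcal F_K$. By (6), the latter is $\binom{\kappa+\mu}{\kappa}^{1/2}$ times an isometry. Hence
$$\|u_j(S)\|^2=\binom{\kappa+\mu}{\kappa}\frac{d_j}{\binom NK},\qquad \langle v_j(S),v_j(S')\rangle=\binom NK\frac{\Pi_j(S,S')}{d_j}.\tag{7}$$

For $y\in\omega$, define $H_j^y$ and $u_j^y(S)$ in the same way from the set $S\setminus y$ in the ground set $\omega\setminus y$. Then $H_j^y\subseteq H_j$, and its dimension $d_j'$ satisfies
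$$\frac{d_j'}{d_j}=\frac{(L-1)(N+1-j)}{NL}\ge\frac14.$$
By (7), the ratio $\|u_j^y(S)\|^2/\|u_j(S)\|^2$ is $b_j$ for $y\in S$ and $\bar b_j$ for $y\notin S$. So the vectors
$$I_j=\sum_{y\in S}|y\rangle\, u_j^y(S),\qquad O_j=\sum_{y\notin S}|y\rangle\, u_j^y(S)$$
have squared norms in the ratio $p_j:q_j$. Let $\mathrm{in}_j$ and $\mathrm{out}_j$ be their normalizations, where a zero vector stays zero. Measuring the first register gives an element of $S$ for $\mathrm{in}_j$, and an element of $\bar S$ for $\mathrm{out}_j$.

We often drop the argument $S$. Vectors with different $j$ are orthogonal, since $j$ is the size of the stored set.

### B. Two isometries

**Lemma 1.** *For $0\le j\le m$ there are isometries $U_j$ on $H_j\oplus H_{j+1}$ (on $H_m$ alone if $j=m$) and $X_j$ on $\mathbb C^N\otimes H_j$ such that, for every $S$,*
$$U_jv_j=\sqrt{p_j}\,\mathrm{in}_j+\sqrt{q_j}\,\mathrm{out}_j,\qquad U_jv_{j+1}=\sqrt{q_j}\,\mathrm{in}_j-\sqrt{p_j}\,\mathrm{out}_j,\tag{8}$$
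$$X_j|S\rangle v_j=\sqrt{b_j}\,\mathrm{in}_j+\sqrt{1-b_j}\,\mathrm{in}_{j-1},\qquad X_j|\bar S\rangle v_j=\sqrt{\bar b_j}\,\mathrm{out}_j-\sqrt{1-\bar b_j}\,\mathrm{out}_{j-1}.\tag{9}$$

*Proof.* Let $\pi_y$ project onto $H_j^y$. Let $\iota_y[T]=[T\setminus y]$ if $y\in T$, and $\iota_y[T]=0$ otherwise. We take $X_0$ to be the identity and construct $X_j$ for $j\ge1$.

The operator $\iota_y$ commutes with $\partial$, so it maps $H_j$ into $H_{j-1}^y$, with kernel $H_j^y$. For $h\in H_{j-1}^y$ put
$$\hat h=\iota_y^\dagger h-\tfrac1L\,\partial_y^\dagger h,$$
where $\partial_y^\dagger$ is the raising operator of $\omega\setminus y$. By (6), $\partial\partial_y^\dagger h=Lh$. It follows that $\hat h\in H_j$, $\hat h\perp H_j^y$, $\iota_y\hat h=h$ and $\|\hat h\|^2=(1+1/L)\|h\|^2$. Therefore $\pi_y+\sqrt{1+1/L}\,\iota_y$ is a unitary from $H_j$ onto $H_j^y\oplus H_{j-1}^y$. Let $X_j$ apply it controlled on $y$.

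By definition, $\pi_yu_j=u_j^y$. Moreover,
$$\Big(1+\frac1L\Big)\langle h,\iota_yu_j\rangle=\langle\hat h,u_j\rangle=\Big(\mathbf 1_{y\in S}-\frac{|S\setminus y|-j+1}{L}\Big)\langle h,u_{j-1}^y\rangle.$$
Thus $\iota_yu_j$ equals $q_{j-1}u_{j-1}^y$ for $y\in S$, and $-p_{j-1}u_{j-1}^y$ for $y\notin S$. This gives the directions and signs in (9). The magnitudes follow from the norm ratios above and unitarity.

For $U_j$, consider the map $\sum_y|y\rangle\pi_y$ on $H_j$ and the map $\sum_y|y\rangle\iota_y$ on $H_{j+1}$. Both commute with permutations of $\omega$. By Schur's lemma they are multiples of isometries with orthogonal ranges. They send $u_j$ to $I_j+O_j$ and $u_{j+1}$ to $q_jI_j-p_jO_j$. Normalizing the two maps gives (8). ∎

**Lemma 2.** *There is an isometry that maps $|S\rangle^{\otimes t}$ to $\sum_j\sqrt{a_j(t)}\,v_j(S)$ for every $S$.*

*Proof.* Start from $v_0=[\emptyset]$ and absorb one copy at a time. Record the level $j$ and apply $X_j$. This gives $\mathrm{in}_i$ with $i\in\{j,j-1\}$. Record $i$ and undo $U_i$, which gives $\sqrt{p_i}\,v_i+\sqrt{q_i}\,v_{i+1}$.

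The level rises with probability $b_jq_j$ and falls with probability $(1-b_j)p_{j-1}$. These are the probabilities (2). Given the new level, the recorded pair $(j,i)$ is in a pure state that does not depend on $S$, so a controlled unitary resets it. ∎

Note that $a_j(t)>0$ exactly when $j\le\min\{t,m\}$.

### C. Circuit implementation

We use two standard tools. First, if the nonzero singular values of a block-encoded matrix are at least $\Delta$, membership in its kernel can be tested coherently to error $\eta$ with $\mathcal O(\Delta^{-1}\log(1/\eta))$ uses of the encoding [9].

Second, suppose a postselection succeeds with the same known amplitude, at least $\frac12$, on every state of a subspace that we can test. Then $\mathcal O(1)$ rounds of exact amplitude amplification [10], reflecting about that subspace, make it deterministic.

**Lemma 3.** *The maps $U_j$, $X_j$ and their inverses can be implemented to error $\eta$ with $\mathrm{poly}(n,j,\log(1/\eta))$ gates.*

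*Proof.* Store sets as sorted lists. The isometry $V:[T]\mapsto|T|^{-1/2}\sum_{x\in T}|x\rangle[T\setminus x]$ has a small circuit: take a superposition of positions, extract that entry, and uncompute the position. Projecting $x$ onto $|+^n\rangle$ then block-encodes $\partial/\sqrt{jN}$ on $\mathcal F_j$.

By (6), the nonzero singular values of $\partial$ are at least $\sqrt L$, both on $\mathcal F_j$ and on the span of the sets avoiding $y$. Since $N\le(2j+1)L$, we may take $\Delta=1/(2j+1)$. So we can test membership in $H_j$ and, controlled on $y$, in $H_j^y$.

On $H_{j+1}$, the map $U_j$ is $V$. On $H_j$, prepare $y$ in $|+^n\rangle$ and postselect on $H_j^y$. This applies $U_j$ with amplitude $\sqrt{d_j'/d_j}\ge\frac12$, and we amplify. The bit that distinguishes the two cases is erased by testing membership in $VH_{j+1}$.

For $X_j$, test membership in $H_j^y$, where it acts as the identity. On the orthogonal complement in $H_j$, postselect on $y\in T$ and delete $y$. The amplitude is $\sqrt{L/(L+1)}$, and we amplify. The test bit is erased by reading the size of the set. ∎

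## II. A family of algorithms and a family of bounds

It is convenient to rescale the weights as
$$c_j=c_j(t)=K^tw_ja_j(t).$$

### A. Distributing levels over edges

**Lemma 4.** *Let $s_j,x_j\ge0$ satisfy $s_j^2(x_{j-1}+x_j)\le c_j$ for $0\le j\le m$, where $x_{-1}=0$, and $x_m=0$ if $K>M$. Put $g_j=x_j/(K^tw_jq_j)$, with $g_j=0$ when $x_j=0$. Then there is an algorithm that either declares failure or produces the unnormalized state*
$$\sum_j\sqrt{g_j}\Big[\sqrt{p_jq_j}\,(s_j-s_{j+1})\,\mathrm{in}_j+(q_js_j+p_js_{j+1})\,\mathrm{out}_j\Big].\tag{10}$$
*It declares failure with probability $\sum_j\big(c_j-s_j^2(x_{j-1}+x_j)\big)/(K^tw_j)$.*

The value of $s_{m+1}$ is immaterial, because $p_mg_m=0$.

*Proof.* Put $\alpha_j=s_j\sqrt{q_jg_j}$ and $\beta_j=s_{j+1}\sqrt{p_jg_j}$. Then
$$\alpha_j^2+\beta_{j-1}^2=\frac{s_j^2(x_j+x_{j-1})}{K^tw_j}\le a_j.$$
Apply Lemma 2. Controlled on the level $j$, split its amplitude $\sqrt{a_j}$ into $\alpha_j$ for edge $j$, $-\beta_{j-1}$ for edge $j-1$, and a remainder for failure. Edge $j$ now holds $\alpha_jv_j-\beta_jv_{j+1}$. Apply $U_j$, and erase the edge label using the size of the set. By (8) the result is (10). ∎

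### B. Bounds on arbitrary algorithms

**Lemma 5.** *Consider any algorithm that uses $t$ copies of a uniformly random $|S\rangle$.*

*(i) Let $s_j\ge0$, with $s_j>0$ for $j\le\min\{t,m\}$. Suppose $q_js_j+p_js_{j+1}\le1$ for $0\le j\le\min\{K,M-1\}$. Then the success probability is at most $\sum_{j\le\min\{t,m\}}a_j/s_j$.*

*(ii) Suppose the algorithm has zero error, and that $K>M$ or $t<K$. Then it fails with probability at least $\big|\sum_j(-1)^jc_j\big|/(K^tW)$, where $W=\max_{j\le\min\{t,m\}}w_j$.*

*Proof.* The algorithm is a measurement $\{E_o\}$ with outcomes $o\in\omega\cup\{\bot\}$. Define positive semidefinite operators on $\mathcal F_K$ by
$$G_o(S,S')=\binom NK^{-1}\langle S|^{\otimes t}E_o|S'\rangle^{\otimes t}.$$
By Lemma 2 and (7), $\sum_oG_o=\sum_ja_j\Pi_j/d_j$. In particular, each $G_o$ is supported on the levels $j\le t$. Let $R_y$ project onto the span of the sets avoiding $y$. The success probability is $\sum_y\operatorname{tr}(R_yG_y)$.

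Write $R_y=\sum_{j=0}^{\min\{K,M-1\}}\Pi_j^y$, using the level projectors of the ground set $\omega\setminus y$. We compute the Gram matrix of the states $\mathrm{out}_j(S)$ in two ways: from the definition, and from $\mathrm{out}_j=U_j(\sqrt{q_j}\,v_j-\sqrt{p_j}\,v_{j+1})$. By (7), this gives
$$\frac1N\sum_y\frac{\Pi_j^y}{d_j'}=q_j\frac{\Pi_j}{d_j}+p_j\frac{\Pi_{j+1}}{d_{j+1}},\tag{11}$$
where the last term is absent if $j=K$.

For real $s_j$ let $Y=\sum_js_j\Pi_j$. The operator $R_yYR_y$ commutes with the permutations that fix $y$. By Schur's lemma it is a scalar on each $\Pi_j^y$. That scalar is $\operatorname{tr}(Y\Pi_j^y)/d_j'$, which does not depend on $y$. So (11) gives
$$R_yYR_y=\sum_j(q_js_j+p_js_{j+1})\,\Pi_j^y.\tag{12}$$

(i) By (12), $\|R_yY^{1/2}\|\le1$. Hence $\|R_yf\|^2\le\langle f,Y^{-1}f\rangle$ for every $f$ in the levels $j\le t$, where $Y$ is invertible. Therefore
$$\sum_y\operatorname{tr}(R_yG_y)\le\sum_o\operatorname{tr}(Y^{-1}G_o)=\sum_ja_j/s_j.$$

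(ii) Take $s_j=(-1)^jw_j$. Every coefficient in (12) vanishes, except that of $\Pi_K^y$ when $K<M$. By (11), that projector lies in level $K>t$, so it annihilates $G_y$.

Zero error means $G_y=R_yG_yR_y$. Thus $\operatorname{tr}(YG_y)=0$ for all $y$, and
$$K^{-t}\Big|\sum_j(-1)^jc_j\Big|=|\operatorname{tr}(YG_\bot)|\le W\operatorname{tr}G_\bot.\qquad∎$$

## III. Inequalities for the level weights

To make Lemmas 4 and 5 meet, we must show that certain alternating sums are nonnegative. This section supplies the estimates.

By (2), with $c_{-1}=c_{m+1}=0$,
$$c_j(t+1)=A_{j-1}c_{j-1}+B_jc_j+C_{j+1}c_{j+1}.\tag{13}$$
Here and below, quantities without an argument are taken at time $t$. The coefficients are
$$A_j=\frac{(N+1-j)\mu^2}{L(L-1)}=\Big(1+\frac jL\Big)\mu q_j,\qquad C_j=\frac{j(\kappa+1)^2}{L(L+1)},$$
$$B_j=\frac{(N+1-j)\kappa^2}{L(L-1)}+\frac{j(\mu+1)^2}{L(L+1)}=A_j+C_j+K-M.$$

For $-1\le j\le m$ define
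$$e_j=\sum_{i>j}(-1)^{i-j-1}c_i\quad\text{if }K>M,\qquad e_j=\sum_{i\le j}(-1)^{j-i}c_i\quad\text{if }K<M.\tag{14}$$
In both cases $e_{j-1}+e_j=c_j$, and
$$e_j(t+1)=(K-M)e_j+A_jc_j+C_{j+1}c_{j+1}.\tag{15}$$
To see (15), note that consecutive values of its right side add up to (13). The right side also vanishes at $j=M$ when $K>M$, and at $j=-1$ when $K<M$.

### A. Ratios of consecutive weights

**Lemma 6.** *For $0\le j<\min\{t,m\}$ define $Z_j$ by*
$$\frac{c_{j+1}}{c_j}=\frac{(N+1-j)(L-2)\,\mu}{(j+1)L\,\kappa^2}\,Z_j,\qquad\text{equivalently}\qquad C_{j+1}c_{j+1}=\frac{A_jZ_j}{\mu}\,c_j.$$
*Then $Z_j\le\kappa$, and $Z_j$ is nonincreasing in $j$.*

*Proof.* Let $\mathrm{Sur}(t,i)$ count the surjections from a $t$-set onto an $i$-set, and put $\sigma_k=\mathrm{Sur}(t,K-k)$. The recurrence $\mathrm{Sur}(t+1,i)=i\,(\mathrm{Sur}(t,i)+\mathrm{Sur}(t,i-1))$ shows inductively that $\sigma$ is log-concave with no internal zeros.

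We have $|S\cap S'|^t=\sum_k\sigma_k\binom{|S\cap S'|}{K-k}$. The matrix with entries $\binom{|S\cap S'|}{K-k}$ is $(\partial^\dagger)^k\partial^k/k!^2$. By (6), its eigenvalue on level $j$ is $\binom\kappa k\binom{\mu+k}k$. Therefore
$$c_j=\frac{w_jd_j\theta_j}{\binom NK},\qquad \theta_j=\sum_k\sigma_k\binom\kappa k\binom{\mu+k}{k}.$$
This gives $Z_j=\kappa\,\theta_{j+1}/\theta_j$. Termwise $\theta_{j+1}\le\theta_j$, so $Z_j\le\kappa$.

Now let $j\ge1$ and $\nu=\kappa+1$. We must show $\kappa\,\theta_{j-1}\theta_{j+1}\le\nu\,\theta_j^2$. The sequence $\tau_k=\sigma_k\binom{\mu-1+k}{k}$ is log-concave with no internal zeros. Draw $k$ with probability proportional to $\binom\nu k\tau_k$, and write $\mathbb Ek=\nu\xi$.

Pairing the terms $(k,k')$ and $(k',k)$ and using log-concavity gives
$$\sum_{k,k'}(k-k')\binom\kappa k\binom\kappa{k'}\tau_{k+1}\tau_{k'}\le0.$$
This says $\mathbb E[k(k-1)]\,\mathbb E[\nu-k]\le\mathbb E[k]\,\mathbb E[k(\nu-k)]$, which rearranges to $\mathbb E[k(k-1)]\le\nu\kappa\xi^2$. Up to a common positive factor, we obtain
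$$\theta_{j+1}=\frac{\mathbb E[(\nu-k)(\kappa-k)]}{\nu\kappa}\le(1-\xi)^2,$$
$$\theta_j=\frac{\mathbb E[(\nu-k)(\mu+k)]}{\nu\mu}\ge(1-\xi)\Big(1+\frac{\kappa\xi}{\mu}\Big),$$
$$\theta_{j-1}=\frac{\mathbb E[(\mu+k)(\mu+k+1)]}{\mu(\mu+1)}\le1+\frac{2\nu\xi}{\mu}+\frac{\nu\kappa\xi^2}{\mu(\mu+1)}\le\frac\nu\kappa\Big(1+\frac{\kappa\xi}{\mu}\Big)^2.$$
These three bounds prove the claim. ∎

### B. Subsets of cardinality $K>N/2$

**Lemma 7.** *Let $K>M$. Then $e_{-1}=D^t$, all $e_j$ are nonnegative, and*
$$D^tc_{r+i}\le e_{i-1}c_r\qquad(i,r\ge0,\ r+i\le M).\tag{16}$$

*Proof.* The first two claims follow from (15) by induction. For (16) it suffices to prove
$$c_0c_{r+i}\le c_ic_r\qquad\text{and}\qquad D^tc_j\le e_{j-1}c_0.\tag{17}$$

For the first inequality we may assume $r+i\le t$. Since $\mu/\kappa$ decreases with $j$, Lemma 6 shows that $(j+1)(K-j)\,c_{j+1}/c_j$ is nonincreasing. Also
$$\prod_{j=r}^{r+i-1}(j+1)(K-j)=\prod_{k=1}^i(r+k)(K-r-i+k)\ge\prod_{k=1}^ik(K-i+k)=\prod_{j=0}^{i-1}(j+1)(K-j),$$
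because corresponding factors differ by $r(K-r-i)\ge0$. Hence $c_{r+i}/c_r\le c_i/c_0$.

For the second inequality put $\rho=c_1/c_0$. We first show that, for $j\ge1$,
$$A_j\le A_0,\qquad C_{j+1}c_{j+1}\le(C_1+C_j)\rho\,c_j.\tag{18}$$
The first bound holds because $(1+j/L)\mu\le M$ and $q_j\le q_0$. The second is trivial if $c_{j+1}=0$. Otherwise Lemma 6 gives
$$\frac{C_{j+1}c_{j+1}}{c_j}=\Big(1+\frac jL\Big)q_jZ_j\le\Big(1+\frac jL\Big)q_0Z_0=\Big(1+\frac jL\Big)C_1\rho.$$
Now $C_1=K^2/(N(N-1))\le1$, and $C_j\ge j/L$ because $(\kappa+1)^2\ge2\kappa+1\ge L+1$. This proves (18).

Put $\chi=D^t/c_0$. We prove $e_{j-1}\ge\chi c_j$ by induction on $t$. It holds at $t=0$, and it is an equality for $j=0$.

Let $\chi'=D^{t+1}/c_0(t+1)$. By (13), $D\chi=\chi'(D+A_0+C_1\rho)$, so $\chi'\le\chi$. The hypothesis for $j=1$ reads $(1-\chi)c_0\ge\chi c_1$, so $\chi'(1+\rho)\le1$. For $j\ge1$, equations (15) and (18) now give
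$$\begin{aligned}e_{j-1}(t+1)&\ge D\chi c_j+A_{j-1}c_{j-1}+C_jc_j\\&\ge\chi'\big[(D+A_0+C_1\rho)c_j+A_{j-1}c_{j-1}+(1+\rho)C_jc_j\big]\\&\ge\chi'c_j(t+1).\qquad∎\end{aligned}$$

### C. Subsets of cardinality $K<N/2$

**Lemma 8.** *Let $K<M$ and $t\le K$. Then $e_t=D^t$, $e_j\ge0$ for $j\le t$, and*
$$D^tc_{r-i}\le e_{t-i}c_r\qquad(0\le i\le r\le t),\tag{19}$$
$$C_{j+1}e_{j+1}\le A_{j+1}e_j\qquad(0\le j<t).\tag{20}$$

*Proof.* Since $D=(\mu^2-\kappa^2)/(L-1)$, we have
$$A_j-D=A_j\frac{\kappa^2}{\mu^2}+\frac{jD}{L}.\tag{21}$$
In particular, $A_j-D\ge jD/L$ and $A_{j-1}-D\ge(\kappa+1)^2/(L+1)$. Multiplying these,
$$(A_{j-1}-D)(A_j-D)\ge DC_j\qquad(1\le j\le K).\tag{22}$$
Substituting $e_j=c_j-e_{j-1}$ into (15) gives a recurrence with nonnegative coefficients:
$$e_j(t+1)=De_{j-1}+(A_j-D)c_j+C_{j+1}c_{j+1}.\tag{23}$$
It implies the first two claims. It also shows that $e_{t-i}(t)/D^t$ is nondecreasing in $t\ge i$.

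*Proof of (19).* Let $\chi_j=\prod_{k<j}D/A_k\le1$. We claim that $\chi_jB_j\le A_j-D$. For $j=0$ this is an equality. For $j\ge1$ it follows from $\chi_j\le D/A_{j-1}$, $B_j=A_j-D+C_j$ and (22). Comparing (23) with (13) term by term, induction on $t$ gives $e_j\ge\chi_jc_j$ for $j\le t$.

Next, the first term of $B_j$ times the second term of $B_{j+1}$ equals $A_jC_{j+1}$. So every $2\times2$ minor of the tridiagonal matrix in (13) is nonnegative. The matrix with rows $c(t)$ and $c(t+1)$ has nonnegative $2\times2$ minors at $t=0$. By the Cauchy–Binet formula it has them for all $t$. Hence $c_{r-i}(t)/c_r(t)$ is nonincreasing in $t\ge r$.

Since $c_r(r)=D^r/\chi_r$ and $\chi_r\le\chi_{r-i}$, we conclude that
$$\frac{c_{r-i}(t)}{c_r(t)}\le\frac{c_{r-i}(r)}{c_r(r)}\le\frac{\chi_{r-i}\,c_{r-i}(r)}{D^r}\le\frac{e_{r-i}(r)}{D^r}\le\frac{e_{t-i}(t)}{D^t}.$$

*Proof of (20).* We prove it at time $t+1\le K$, for $0\le j\le t$. For $j=t$, we have $e_{t+1}(t+1)=D^{t+1}$ and $e_t(t+1)\ge(A_t-D)c_t\ge(A_t-D)D^t$. So (22) suffices.

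For $j<t$ we have $e_j\le c_{j+1}$, and (23) gives
$$e_{j+1}(t+1)\le A_{j+1}c_{j+1}+C_{j+2}c_{j+2},\qquad e_j(t+1)\ge(A_j-D)c_j+C_{j+1}c_{j+1}.$$
It remains to show $C_{j+1}C_{j+2}c_{j+2}\le A_{j+1}(A_j-D)c_j$. Apply the bound $Z_j\le\kappa$ of Lemma 6 at $j+1$ and at $j$, and use $(\kappa-1)/(\mu-1)\le\kappa/\mu$. The left side is then at most $A_{j+1}A_j(\kappa/\mu)^2c_j$, and (21) finishes the proof. ∎

## IV. Optimal success probabilities

### A. Zero error

**Theorem 4.** *For every $t\ge1$, every zero-error sampler with $t$ copies fails with probability at least the value $F_t$ in (1). An efficient zero-error swapper fails with probability exactly $F_t$.*

*Proof.* If $K>M$ or $t<K$, Lemmas 7 and 8 give $|\sum_j(-1)^jc_j|=D^t$. We have $W=1$ for $K>M$ and $W=w_t$ for $K<M$. So Lemma 5(ii) gives the lower bound $D^t/(K^tW)=F_t$.

For $K>M$, repeating the swapper of [1] attains this bound. Let $K<M$, and discard copies so that $t\le K$.

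Put $J=t-1$ if $t<K$, and $J=K$ if $t=K$. Apply Lemma 4 with all $s_j=1$, with $x_j=e_j$ for $j\le J$, and with $x_j=0$ otherwise. Lemma 8 shows that this choice is admissible. The failure probability is $e_t/(K^tw_t)=F_t$ if $t<K$, and $0$ if $t=K$. The successful branch is $\sum_{j\le J}\sqrt{g_j}\,\mathrm{out}_j$, which already gives a zero-error sampler.

To extract $|\bar S\rangle$, set $f_{J+1}=0$ and solve
$$e_j=A_jf_j+C_{j+1}f_{j+1}\qquad(j=J,\dots,0).$$
By (20) and downward induction, $0\le f_j\le e_j/A_j$. With $\varphi_j=Mf_j/(K^tw_j)$ for $j\le J$ and $\varphi_{J+1}=0$, these equations read
$$g_j=\bar b_j\varphi_j+(1-\bar b_{j+1})\varphi_{j+1}.$$
Split the amplitude of edge $j$ into these two parts. Give them the labels $j$ and $j+1$, and put a minus sign on the second. The branch with label $j$ is then
$$\sqrt{\varphi_j}\Big(\sqrt{\bar b_j}\,\mathrm{out}_j-\sqrt{1-\bar b_j}\,\mathrm{out}_{j-1}\Big).$$
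By (9), undoing $X_j$ yields the product state $|\bar S\rangle\otimes\sum_j\sqrt{\varphi_j}\,|j\rangle v_j$.

All squared amplitudes used in the rotations are rational numbers computable in time $\mathrm{poly}(n,t)$. So the algorithm is efficient by Lemma 3. ∎

### B. Minimum error

**Theorem 5.** *Let $t\ge1$, and suppose $K>M$ or $t<K$. The largest success probability with $t$ copies is the value $P_t$ in (3), where $1/0=\infty$. An efficient algorithm attains it.*

*Proof.* Let $\lambda$ minimize the convex function $f$ on the right of (3), and put $s_j=1+(-1)^j\lambda w_j$. Then
$$q_js_j+p_js_{j+1}=1\quad(j<m),\qquad f'(\lambda)=-K^{-t}\sum_{j\le\min\{t,m\}}(-1)^j\frac{c_j}{s_j^2}.$$
For the upper bound, replace $s_j$ by $0$ for $j>t$. The constraint in Lemma 5(i) at $j=t$, if present, still holds because $s_{t+1}\ge0$. So no algorithm beats $f(\lambda)$.

For the algorithm, we construct $x_j\ge0$ as in Lemma 4 with
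$$s_j^2(x_{j-1}+x_j)=c_j\qquad(0\le j\le m).\tag{24}$$
The resulting algorithm never declares failure. By (10), it succeeds with probability
$$\sum_jg_j=\sum_jg_j(q_js_j+p_js_{j+1})=\sum_js_j(q_jg_j+p_{j-1}g_{j-1})=\sum_{j\le\min\{t,m\}}\frac{a_j}{s_j}=f(\lambda).$$

Define $x_j$ by the alternating sums (14), with $c_i/s_i^2$ in place of $c_i$. When $K<M$, use this definition only for $j\le t$; set $x_j=0$ for $j>t$ and $s_j=0$ for $j>t+1$. Put $\delta_i=c_i\,|1-s_i^{-2}|$. We check the boundary conditions and nonnegativity in each case.

*Case $K>M$.* Here $w_j$ decreases. We have $f'(0)=-(D/K)^t<0$, and $f\to\infty$ as $\lambda\to1/w_1$. So $0<\lambda<1/w_1$, all $s_j$ are positive, and $f'(\lambda)=0$. The last condition says $x_{-1}=0$. Also $x_M=0$, and (24) holds.

Since $(-1)^ic_i/s_i^2=(-1)^ic_i-\delta_i$, we have
$$x_j=e_j+(-1)^j\sum_{r>j}\delta_r.$$
Taking $j=-1$ gives $\sum_r\delta_r=D^t$. For even $j$, clearly $x_j\ge0$.

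For odd $j$, the shift $i=j+1$ is even. Hence $|1-s_{r+i}^{-2}|\le|1-s_r^{-2}|$, and (16) gives $\delta_{r+i}\le e_j\delta_r/D^t$. Summing over $r$ shows $\sum_{r>j}\delta_r\le e_j$, so $x_j\ge0$.

*Case $K<M$.* Here $w_j$ increases. Since $f'(0)=-(-D/K)^t$, the minimizer has sign $(-1)^t$. Thus $s_j=1+(-1)^{t-j}|\lambda|w_j$ for $j\le t+1$, with $0<|\lambda|\le1/w_{t+1}$. In particular, $s_j>0$ for $j\le t$.

The derivative of $f$ with respect to $|\lambda|$ is $-x_t/K^t$. At an interior minimum, $x_t=0$. At the endpoint, $x_t\ge0$ and $s_{t+1}=0$. Either way (24) holds, including at $j=t+1$.

For $j\le t$ we have
$$x_j=e_j-(-1)^{t-j}\sum_{r\le j}\delta_r.$$
Taking $j=t$ gives $\sum_{r\le t}\delta_r\le D^t$. For odd $t-j$, clearly $x_j\ge0$.

For even $i=t-j$ and $i\le r\le t$, we have $|1-s_{r-i}^{-2}|\le|1-s_r^{-2}|$. Then (19) gives $\delta_{r-i}\le e_j\delta_r/D^t$. Summing over $r$ shows $\sum_{r\le j}\delta_r\le e_j$, so $x_j\ge0$.

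Finally, $\lambda$ is either $\pm1/w_{t+1}$ or a root of an integer polynomial of degree $\mathcal O(t)$ and bit size $\mathrm{poly}(n,t)$. The rotation angles can therefore be computed in time $\mathrm{poly}(n,t,\log(1/\eta))$, and Lemma 3 gives efficiency. ∎

**Corollary 1.** *For $K>N/3$, $P_1=4KM/N^2$. For $K\le N/3$,*
$$P_1=\frac{M(M-1)}{N}\Big(\frac{K}{(M-K)(N-1)}+\frac1{N-2}\Big)>\frac{4KM}{N^2}.$$

*Proof.* For $K=1$ the formula gives $1$, in agreement with Theorem 4. Let $K\ge2$, $p=K/N$ and $q=M/N$. Then $f=p/s_0+q/s_1$ with $qs_0+ps_1=1$. Over positive $s_0,s_1$, its unique minimum is $4pq$, attained at $\lambda=(K-M)/(2M)$.

This point is feasible for $K>M$. For $K<M$ it is feasible exactly when $(M-K)(M-1)\le2K(K-1)$, that is, when $M<2K$. Otherwise the minimum is at $\lambda=-1/w_2$, which gives the stated value. ∎

### C. Error exponent and sample complexity

Let $z=(-1)^jw_j$, where $j$ is drawn from $a(t)$. Under the hypotheses of Theorem 5, $\mathbb Ez=(1-M/K)^t$ and
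$$1-P_t=\max_\lambda\Big(\lambda\,\mathbb Ez-\lambda^2\,\mathbb E\frac{z^2}{1+\lambda z}\Big).\tag{25}$$
The maximum is over the interval in (3), and the function is concave there.

**Corollary 2.** *Equation (4) holds as $t\to\infty$ with $t=o(\sqrt N)$, uniformly for $p$ in a compact subset of $(0,1)\setminus\{\frac12\}$.*

*Proof.* At levels $j\le t$, the walk rises with probability $q+\mathcal O(t/N)$ and falls with probability $\mathcal O(t/N)$. Also $w_{j+1}/w_j=q/p+\mathcal O(t/N)$. Each step therefore multiplies $\mathbb Ez^2$ by $p+q^3/p^2+\mathcal O(t/N)$, so
$$\mathbb Ez^2=(1+o(1))\,(p+q^3/p^2)^t.$$

Put $\lambda_0=\mathbb Ez/(2\,\mathbb Ez^2)$. Since $p^3+q^3=\max\{p,q\}\,|p-q|+\min\{p,q\}^2$,
$$|\lambda_0|\max_{j\le t+1}w_j=\mathcal O\Big(\Big(\frac{\max\{p,q\}\,|p-q|}{p^3+q^3}\Big)^t\Big)=o(1).$$
So $\lambda=x\lambda_0$ is feasible for $0\le x\le3$. On this range the function in (25) equals $(2x-x^2+o(1))\,(\mathbb Ez)^2/(4\,\mathbb Ez^2)$. By concavity, its global maximum is $(1+o(1))(\mathbb Ez)^2/(4\,\mathbb Ez^2)$. Now use $(p-q)^2=1-4pq$ and $p^3+q^3=1-3pq$. ∎

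**Theorem 6.** *Let $\ell\ge5$. The least $t$ with $F_t\le e^{-\ell}$ and the least $t$ with $1-P_t\le\frac KNe^{-\ell}$ are both given by (5), with absolute implied constants.*

*Proof.* Guessing uniformly after a declared failure shows that $1-P_t\le\frac KNF_t$. It therefore suffices to bound the first number from above and the second from below.

For $K<M$, the $j$th factor in (1) lies between $\gamma(1-j/K)$ and $\min\{\gamma,\,1-j/K\}$. Hence $F_t\le\min\{\gamma^t,e^{-t(t-1)/(2K)}\}$, and also $F_K=0$. For $K>M$ we have $F_t=\gamma^t$. This proves the upper bounds.

For the lower bounds, at least one copy is needed, since the error with no copies is $K/N$. When $K<M$ we may assume $t\le K/2$, as otherwise there is nothing to prove. Put $\zeta=1$ if $K>M$, and $\zeta=w_t/w_{t+1}=(K-t)/(M-t)$ if $K<M$. In both cases $K/(2N)\le\zeta\le1$.

In (25), take $\lambda$ with the sign of $\mathbb Ez$ and with $|\lambda|=\zeta F_t/(4W)$. This value is feasible, and $|\lambda z|\le\zeta F_t/4\le\frac14$. Since $|\mathbb Ez|=WF_t$,
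$$1-P_t\ge\frac{\zeta F_t^2}{4}-\frac{\zeta^2F_t^2}{12}\ge\frac{K}{12N}F_t^2.$$
So error at most $\frac KNe^{-\ell}$ forces $\ln(1/F_t)\ge(\ell-\ln12)/2\ge\ell/4$.

For $K>M$, we have $\ln(1/F_t)=t\ln(1/\gamma)$. For $K<M$ and $t\le K/2$, the lower bound on the factors gives $\ln(1/F_t)\le t\ln(1/\gamma)+t^2/K$. The lower bounds in (5) follow. ∎
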